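# The Exact Memory Cost of Renewing the Maximum Likelihood Estimator in Generalized Linear Models with Streaming Datasets

Claude

*Autonomous unpublished manuscript*

**Summary**. The renewable estimator of Luo and Song (2020) approximates the oracle maximum likelihood estimator from a summary of fixed dimension. This paper asks how large the summary must be if the oracle estimator itself is wanted to a prescribed number of digits. For logistic and Poisson regression with an intercept and $d$ continuous covariates, we determine the least memory, including its leading constant. At tolerance $e^{-L}/N$, with $L$ between $\log N$ and a small power of the sample size $N$, it is of order $L^{d+1}/(\log L)^d$ in the Poisson model and $L^{d+1}/\{(\log L)^{d-1}\log\log L\}$ in the logistic model. The lower bounds hold for independent data drawn from the model. The requirement peaks after about $L^d$ observations and then decreases. No procedure that is invariant to the order of the data attains it.

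*Keywords*: Approximate sufficiency; Incremental inference; Metric entropy; Renewable estimation; Space complexity

## 1. Introduction

Suppose that observations arrive in sequence, and that each is discarded once a stored summary has been updated. In the linear model nothing is lost in this way. The least squares estimator is

$$\Big(\sum_{i=1}^N x_ix_i^T\Big)^{-1}\sum_{i=1}^N x_iy_i, \tag{1}$$

and both sums can be accumulated along the stream. To reproduce (1) to $k$ decimal places it suffices to carry the sums to $O(k+\log N)$ digits. Each further digit costs a fixed amount of storage.

Luo and Song (2020) asked whether the maximum likelihood estimator (MLE) in a generalized linear model (GLM) can be renewed in a similar manner. Their method carries an estimate and an aggregated Hessian. Their Theorem 4.3 states that it comes within $O_p(1/N)$ of the oracle MLE, which uses all the data. What do the remaining digits cost? They do not affect first-order inference. They matter when a streaming fit must agree with a refit from the archive, and their cost measures how far the MLE is from being renewable.

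We study this question in the two nonlinear examples of that paper. Let $(y_i,z_i)$ be *i.i.d.*, with $z_i\in\mathbb R^d$ and $d\ge1$ fixed. Put $x_i=(1,z_i^T)^T$, $p=d+1$ and $\beta=(\alpha,\gamma^T)^T$. Up to a constant, the log-likelihood of the first $n$ observations is

$$\ell_n(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-\kappa(x_i^T\beta)\}, \tag{2}$$

where $\kappa(\eta)=\log(1+e^\eta)$ in the logistic model and $\kappa(\eta)=e^\eta$ in the Poisson model. Write $\mu=\kappa'$ and $v=\kappa''$. Let $\beta_0$ be the true parameter and $\hat\beta_n^\star$ the maximizer of (2). We show that the least memory needed to come within $e^{-L}/N$ of $\hat\beta^\star_N$ is asymptotic to

$$H^*(L)=\frac{L^{d+1}}{(d+1)!}\times\begin{cases}\dfrac{(2/d)^{d-1}}{(\log L)^{d-1}\log\log L}&\text{(logistic)},\\[3mm] \dfrac{\{2/(d+2)\}^{d}}{(\log L)^{d}}&\text{(Poisson)}.\end{cases} \tag{3}$$

Memory is measured in natural units, and division by $\log 2$ gives bits. With one covariate, (3) equals $L^2/(2\log\log L)$ and $L^2/(3\log L)$, respectively.

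Our contributions are: (i) a procedure that attains (3) without knowing $N$ or the covariate distribution; (ii) a matching lower bound for every bounded covariate density on the unit ball; (iii) the exact requirement at intermediate times; and (iv) a proof that procedures invariant to the order of the data need strictly more memory.

Section 2 reviews existing work. Section 3 presents the method, Section 4 its properties and the lower bounds, and Section 5 its implementation. Section 6 concludes. Proofs are in the appendix.

## 2. Existing Methods

### 2.1. Sequential Updating Methods

**Summaries of fixed dimension.** Cumulative estimating equations (Schifano et al., 2016), implicit stochastic gradient descent (Toulis and Airoldi, 2017), renewable estimation (Luo and Song, 2020) and sequential Gaussian approximation (Lee et al., 2025) store a fixed number of vectors and matrices. They aim at statistical efficiency and have no adjustable tolerance. Retaining higher derivatives of the log-likelihood to get closer to sufficiency is a classical idea (Michel, 1978).

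**Polynomial summaries.** The closest earlier work is PASS-GLM (Huggins et al., 2017), which approximates $\kappa$ by a polynomial and accumulates sample moments. Its error decays geometrically in the degree. Our tolerance is therefore reached with moments of degree $O(L+\log N)$, each kept to $O(L+\log N)$ digits. The resulting memory, $O\{(L+\log N)^{d+1}\}$, is the best earlier bound that we know of for the logistic model.

### 2.2. Lower Bounds on Storage

Munteanu et al. (2018) and Dexter et al. (2024) proved space lower bounds for approximating the logistic loss on worst-case datasets. Jenkinson Alvarez (2026) showed that no continuous summary of fixed dimension updates a scalar ridge logistic fit exactly. Hayashi and Tan (2018) found the memory, of order $\log N$, needed for first-order approximate sufficiency. These results do not give the cost of high accuracy on data drawn from the model.

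Expressions such as $L^{d+1}$ and $L^{d+1}/(\log L)^d$ are familiar as metric entropies of classes of analytic and entire functions (Kolmogorov and Tikhomirov, 1961). We borrow their device of storing higher coefficients with less precision. The additional work is to find the entropy of GLM likelihoods near the current estimate, to show that a random likelihood has this full entropy, and to show that the final MLE forces all of it to be stored.

## 3. Renewable Estimation at a Prescribed Accuracy

### 3.1. Setting

**Definition 1.** A *renewable procedure* keeps a state $S_n$ in a finite set $\mathcal S_n$. The state $S_n$ is a measurable function of $(S_{n-1},y_n,z_n)$, and the estimate $\tilde\beta_n$ is a function of $S_n$. These functions may depend on $n$, $N$, $L$, the covariate distribution and an independent random seed. The *memory* at time $n$ is $\log|\mathcal S_n|$. For a fixed $\delta\in(0,1)$ and a parameter space $\Theta$, the procedure is *$(L,N)$-accurate* if

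$$\inf_{\beta_0\in\Theta}P\big(\hat\beta_N^\star\text{ exists and }\|\tilde\beta_N-\hat\beta_N^\star\|\le e^{-L}/N\big)\ge\delta. \tag{4}$$

Only what is carried between updates counts as memory. Computation within an update is unrestricted.

### 3.2. Method

The responses enter (2) only through $\sum y_ix_i$, of which we store a rounded version $T_n$. We replace the past covariates by a *surrogate sample* of $n$ points, with counting measure $\nu_n$, and let $\tilde\beta_n$ maximize

$$\tilde\ell_n(\beta)=T_n^T\beta-\int\kappa(x^T\beta)\,d\nu_n(z). \tag{5}$$

With high probability, all future estimates lie within $r_n=n^{-1/2}\log n$ of the current one, say $c$. The surrogate need only be accurate there. We therefore partition the samples of size $n$ into finitely many classes, such that any $\nu,\nu'$ in the same class satisfy

$$\sup_{\|\beta-c\|\le r_n}\Big\|\int x\,\mu(x^T\beta)\,d(\nu-\nu')\Big\|\le e^{-L}n^{-3}. \tag{6}$$

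We fix one representative in each class. At each step the new covariate is appended to the surrogate sample, and the result is replaced by its representative. Only the label of the class is stored. The first $n_0=\lceil L^d/(\log L)^{d+1}\rceil$ covariates are simply rounded and kept.

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large Sample Properties

We assume the following conditions throughout.

(C1) The covariate vector $z$ has a bounded density supported in the unit ball of $\mathbb R^d$.

(C2) The parameter space is $\Theta=\{\beta:\|\beta\|\le R\}$ for a fixed $R>0$.

All limits are taken as $L\to\infty$. Define

$$H(L,n)=\frac{L^{d+1}}{(d+1)!\,w_1w_2^{d-1}},\qquad \begin{cases}w_1=\log\log n,\ \ w_2=\tfrac12\log n&\text{(logistic)},\\ w_1=w_2=\tfrac12\log n+\log L&\text{(Poisson)}.\end{cases} \tag{7}$$

This quantity decreases in $n$, and $H(L,n_0)\sim H(L,L^d)\sim H^*(L)$.

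**Theorem 4.1.** *There is a constant $C$ such that, for all large $L$, Algorithm 1 of Section 5 has the following properties.*

*(a) For each $\beta_0\in\Theta$, with probability at least $1-C/n_0$, we have $\|\tilde\beta_n-\hat\beta^\star_n\|\le e^{-L}/n$ for all $n\ge n_0$.*

*(b) Its memory is at most $\{1+o(1)\}H(L,n)$, uniformly over $n_0<n\le\exp(L^{3/4})$.*

*(c) Its memory is at most $C(L+\log n)(1+L/\log n)^{d+1}$ for all $n>n_0$, and is $o\{H^*(L)\}$ for $n\le n_0$.*

The proof is in Section A.2.

**Theorem 4.2.** *Let $n$ and $N$ vary with $L$ so that $\lfloor L^d\rfloor\le n\le N/L^3$ and $\log\log n=o(\log L)$. Every $(L,N)$-accurate procedure satisfies*

$$\log|\mathcal S_n|\ge\{1-o(1)\}H(L,n).$$

The proof is in Sections A.3 and A.4. Together the two theorems give the main result.

**Theorem 4.3.** *Suppose that $N\ge L^{d+3}$ and $\log N=o\{H^*(L)\}$. The minimum of $\max_{n\le N}\log|\mathcal S_n|$ over all $(L,N)$-accurate procedures is $\{1+o(1)\}H^*(L)$.*

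**Remark 1.** The tolerance $N^{-\theta}$, for any fixed $\theta>1$, is covered by taking $L=(\theta-1)\log N$. The leading constant does not depend on $R$, $\delta$ or the covariate density.

**Remark 2.** The proof of Theorem 4.2 uses only that $\tilde\beta_N$ depends on the first $n$ observations through $S_n$. It therefore applies at the end of any data batch with cumulative size $n$. The cost comes from the early part of the stream. If $L=O(\log N)$ and the first batch has size $N^\xi$ for a fixed $\xi>0$, Theorem 4.1(c) shows that memory $O(\log N)$ suffices between batches.

Call a procedure *order-free* if, for each seed, $\tilde\beta_N$ is a symmetric function of the $N$ observations. Any method that adds up fixed features of the observations is order-free, including PASS-GLM when each monomial is rounded before it is added.

**Theorem 4.4.** *Let $N\ge L^{d+3}$ and $n=\lfloor L^d\rfloor$. Every order-free $(L,N)$-accurate procedure has $\log|\mathcal S_n|\ge c_0L^{d+1}$ in the logistic model, for a constant $c_0>0$ and all large $L$. In the Poisson model it has $\log|\mathcal S_n|\ge\{(1+d/2)^d-o(1)\}H^*(L)$.*

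Theorems 4.3 and 4.4 are proved in Section A.5. For logistic regression with $L$ of order $\log N$, polynomial summaries thus have the optimal order among order-free methods, and they exceed the overall optimum by an unbounded factor.

### 4.2. Incremental Inference

Luo and Song (2020, Section 4.2) left open the incremental computation of the likelihood ratio test. The surrogate (5) supplies it, even for a hypothesis chosen after the data have been discarded.

**Corollary 4.5.** *With the probability in Theorem 4.1(a), for all $n\ge n_0$ and all sets $\Theta_0$ containing $\beta_0$, the statistic $2(\sup\tilde\ell_n-\sup_{\Theta_0}\tilde\ell_n)$ is within $e^{-L}$ of the likelihood ratio statistic of the full data.*

## 5. Implementation

### 5.1. Pseudo Code

**Algorithm 1.** Start from $T_0=0$ and an empty surrogate sample. For $n=1,2,\ldots$, put $\bar n=\max(n,n_0)$ and proceed as follows. All rounding is coordinatewise and towards zero.

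1. Clip $T_{n-1}+y_nx_n$ to $[-\bar n^2,\bar n^2]^p$ and round it to multiples of $e^{-L}\bar n^{-3}$. This gives $T_n$.
2. If $n\le n_0$, round $z_n$ to the same precision and append it to the surrogate sample.
3. If $n>n_0$, round $\tilde\beta_{n-1}$ to multiples of $1/n$ to get a centre $c_n$. Append $z_n$ to the surrogate sample, and replace the result by its representative in the partition of Lemma A.1 with centre $c_n$.
4. Report a maximizer $\tilde\beta_n$ of (5) over $\|\beta\|\le R+1$.

For $n>n_0$ the state consists of $T_n$, $c_n$ and the class label.

### 5.2. Examples

For a multi-index $a=(a_1,a')\in\{0,1,\ldots\}^d$, write $\langle a\rangle=w_1a_1+w_2|a'|$. In the range of Theorem 4.1(b), the class label is a table of weighted moments

$$n^{-1}\int\omega(z)z^a\,d\nu,\qquad \langle a\rangle\le L', \tag{8}$$

where $L'$ is slightly larger than $L$ and entry $a$ is rounded to a multiple of $e^{\langle a\rangle-L'}$.

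**Example 1** (Poisson model). The weight is $\omega(z)=\exp(x^Tc)$.

**Example 2** (logistic model). Rotate the covariates so that $x^Tc$ depends only on the first coordinate of $z$. The weight is $\omega(z)=Q(x^Tc)^{-K}$, where

$$Q(\eta)=\prod_{j=1,3,\ldots,2J-1}\Big(1+\frac{\eta^2}{\pi^2j^2}\Big),\quad J=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\quad K=\Big\lceil\frac{2L}{\log(1/r_n)}\Big\rceil .$$

The polynomial $Q$ cancels the $2J$ complex poles of the logistic function nearest to the origin. This enlarges the radius of convergence to order $J$, and $\log J\sim\log\log n$ is the source of the iterated logarithm in (7).

## 6. Concluding Remarks

In the linear model the memory needed to renew the MLE grows linearly in the number of digits. In logistic and Poisson regression it grows almost as the power $d+1$, and (3) gives it exactly to first order. An optimal procedure must depend on the order of the data. Ours does so by expanding around the current estimate, as the renewable estimator does.

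The results are asymptotic with $d$ fixed, and the $o(1)$ terms decay slowly. Algorithm 1 establishes attainability; we do not claim that it is fast, and we report no numerical study. Other GLMs, unbounded covariates and growing $d$ remain open.

## Appendix

### A.1. Notation and Cited Results

Constants $C$ may change from line to line and do not depend on $L$, $n$ or $N$. Throughout, $L$ is large. The number of $a$ with $\langle a\rangle\le u$, multiplied by $d!\,w_1w_2^{d-1}$, lies between $u^d$ and $(u+dw_2)^d$. Hence, when $w_2=o(L)$,

$$\sum_{\langle a\rangle\le L}(L-\langle a\rangle)\sim H(L,n),\qquad L\cdot\#\{a:\langle a\rangle\le L\}\sim(d+1)H(L,n). \tag{a.1}$$

We use three facts about real polynomials of degree at most $K\ge1$ in $k$ variables.

(F1) If $E\subset[-1,1]^k$ has relative measure $\theta>0$, then $\sup_{[-1,1]^k}|P|\le(4k/\theta)^K\sup_E|P|$ (Brudnyi and Ganzburg, 1973). Also, by expansion in Chebyshev polynomials, the absolute values of the coefficients of $P$ sum to at most $C_k^K\sup_{[-1,1]^k}|P|$.

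(F2) If $P\ne0$ and $Kh\le1$, the points of $[-1,1]^k$ within distance $h$ of $\{P=0\}$ have volume at most $C_kKh$ (Wongkew, 1993).

(F3) A system of $k$ such polynomials has at most $K^k$ common zeros with nonsingular Jacobian (Bézout's theorem).

### A.2. Proof of Theorem 4.1 and Corollary 4.5

**Lemma A.1.** *Let $n>n_0$ and $\|c\|\le R+1$. The samples of $n$ points in the unit ball have a partition satisfying (6) whose log-cardinality is at most $C(L+\log n)(1+L/\log n)^{p}$. For $n\le\exp(L^{3/4})$ it can also be taken to be at most $\{1+o(1)\}H(L,n)$, uniformly in $n$ and $c$.*

*Proof.* Write $r=r_n$. We construct a partition for each bound and use the smaller one.

The Taylor coefficient of $x\mu(x^T\beta)$ at $\beta=c$ with multi-index $b$ is at most $C^{|b|+1}$ in norm. Truncation at a degree $K_0=O(1+L/\log n)$ leaves a remainder of at most $e^{-L}n^{-4}/4$ per observation on $\|\beta-c\|\le r$. Sum each of the $O(K_0^p)$ retained coefficients over the sample, and round the sums to multiples of $e^{-L}n^{-3}/C$. Each rounded sum takes at most $e^{C(L+\log n)}$ values. This gives the first bound.

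For the second bound we show that, uniformly over $\|z\|\le1$ and $\|\beta-c\|\le r$,

$$\mu(x^T\beta)=\omega(z)\sum_az^ag_a(\beta)+O(e^{-2L}),\qquad |g_a(\beta)|\le e^{o(L)-\{1-o(1)\}\langle a\rangle}, \tag{a.2}$$

with $\omega$ as in Section 5.2. In both models $0<\omega\le C$.

In the Poisson model, expand $\exp\{x^T(\beta-c)\}$ in $z$. With $k=|a|$, this gives $|g_a|\le C(dr)^k/k!$. The inequality $k!\ge A^ke^{-A}$ with $A=L/\log L$ yields (a.2).

In the logistic model, put $\eta=x^Tc$ and

$$G(z)=Q(\eta)^K\sum_{k<K}\frac{\mu^{(k)}(\eta)}{k!}\{x^T(\beta-c)\}^k .$$

Since $\mu$ is bounded on the strip $|\mathrm{Im}\,\eta|\le2$, we have $\mu(x^T\beta)=\omega(z)G(z)+O(r^K)$, and $r^K\le e^{-2L}$. The poles of $\mu$ are simple and lie at $\mathrm i\pi j$ for odd $j$, and $\mu$ is bounded at distance at least 1 from them. Thus $Q^K\mu^{(k)}/k!$ is holomorphic on $|\eta|\le2\pi J$ for $k<K$. On the boundary circle, $|\mu^{(k)}|/k!\le C$ and $|Q|\le\cosh(\pi J)$. By the maximum principle the product is at most $Ce^{\pi JK}$ on the disc.

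Let $z$ range over the complex polydisc with radius $J/(R+1)$ in the first coordinate and $1/r$ in the others. There $|\eta|\le2\pi J$ and $|x^T(\beta-c)|\le d$, so $|G|\le e^{CJK}=e^{o(L)}$. Cauchy's estimates give (a.2), because $\log J\sim w_1$ and $\log(1/r)\sim w_2$.

Now fix $\zeta\in(0,1)$ and classify samples by the rounded table (8) with $L'=(1+\zeta)L$. Put $\theta=1/(1+\zeta/2)$. Within a class, the weighted moment with any index $a$, stored or not, varies by at most

$$C\min(1,e^{\langle a\rangle-L'})\le Ce^{\theta(\langle a\rangle-L')}.$$

Multiplication by a coordinate of $z$ raises $\langle a\rangle$ by at most $w_2=o(L)$. By (a.2), the left side of (6) is at most

$$Cne^{-2L}+ne^{o(L)-\theta L'}\sum_ae^{-\{1-\theta-o(1)\}\langle a\rangle}\le e^{-(1+\zeta/3)L+o(L)}.$$

This proves (6). The log-cardinality is at most $\sum_{\langle a\rangle\le L'}(L'-\langle a\rangle+C)\sim(1+\zeta)^{d+1}H(L,n)$. Finally let $\zeta\to0$ slowly. ∎

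Storing $T_n$ and $c_n$ costs $O(L+\log n)$, and the initial phase costs $O(n_0L)=o(H^*)$. Parts (b) and (c) follow.

For part (a), Bernstein's inequality and a union bound give a constant $\lambda>0$ such that, with probability at least $1-C/n_0$, for all $n\ge n_0$,

$$-\nabla^2\ell_n\succeq\lambda nI\ \text{ on }\|\beta\|\le R+1,\qquad\|\nabla\ell_n(\beta_0)\|\le\lambda nr_n/16,\qquad\sum_{i\le n}y_i\le n^2/2 .$$

On this event no clipping occurs. Let $B_n$ be the ball of radius $r_n/2$ around $\beta_0$. We show by induction on $n\ge n_0$ that

$$\sup_{B_n}\|\nabla\tilde\ell_n-\nabla\ell_n\|\le Ce^{-L}\sum_{i\le n}\max(i,n_0)^{-3}\le\lambda e^{-L}. \tag{a.3}$$

At $n=n_0$ this follows from the rounding precision. Suppose that it holds at $n$. For $s=\|\beta-\beta_0\|\le r_n/2$,

$$\tilde\ell_n(\beta)-\tilde\ell_n(\beta_0)\le\lambda n(r_ns/8-s^2/2).$$

By concavity, every $\beta$ with $\tilde\ell_n(\beta)\ge\tilde\ell_n(\beta_0)$ is within $r_n/4$ of $\beta_0$. The same holds for $\ell_n$. Both maximizers are therefore stationary points in $B_n$, and

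$$\lambda n\|\tilde\beta_n-\hat\beta_n^\star\|\le\|\nabla\ell_n(\tilde\beta_n)\|\le\lambda e^{-L}.$$

Moreover $\|c_{n+1}-\beta_0\|\le r_{n+1}/2$, so (6) applies on $B_{n+1}\subset B_n$. This gives (a.3) at $n+1$ and proves (a).

All suprema in Corollary 4.5 may be restricted to $B_n$, where $\tilde\ell_n-\ell_n$ oscillates by at most $\lambda r_ne^{-L}\le e^{-L}/2$. The corollary follows. ∎

### A.3. A General Lower Bound

Fix $\zeta\in(0,1)$, and from now on put $K=\lceil\zeta L\rceil$. Let $\rho\le1/(4p)$ be a sufficiently small positive constant, depending on $\zeta$, $d$ and $R$. Let $\beta_*$ be either $0$ or $(0,\rho,0,\ldots,0)^T$. Let $0<r\le\rho$ with $\log(1/r)=o(L)$, and put $W=\beta_*+[-r,r]^p\subset\Theta$. For $f=\sum_bf_b(\beta-\beta_*)^b$ define the Hilbert norm

$$\|f\|_r^2=\sum_b|f_b|^2r^{2|b|}.$$

It is at most the supremum of $|f|$ on the complex polydisc of radius $r$ around $\beta_*$. Expanding in $z$,

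$$v(x^T\beta)=\sum_az^a\psi_a(\beta),\qquad\psi_a(\beta)=v^{(|a|)}(\alpha)\gamma^a/a! .$$

**Proposition A.2.** *Let $D$ consist of $n\le e^L$ observations whose covariates are i.i.d. and satisfy (C1). Let $D'$ consist of $N-n$ observations with covariates in the unit ball, and let $\bar\beta$ be uniform on $W$. Assume that $D$ is independent of $(\bar\beta,D')$. Let $\tilde\beta$ be a function of $(S(D),D')$, where $S$ takes values in a finite set $\mathcal S$. Suppose that, with probability at least a constant $\delta_1>0$, the MLE $\hat\beta$ of $D\cup D'$ exists and*

$$\|\tilde\beta-\hat\beta\|\le e^{-L}/N,\qquad\|\hat\beta-\bar\beta\|\le rL^{-5/4}. \tag{a.4}$$

*Let $\mathcal A$ be a set of $M$ nonzero multi-indices of degree at most $K$, with $M\to\infty$ and $4M\le n$. If the Gram matrix $\Gamma$ of $(\psi_a)_{a\in\mathcal A}$ satisfies $\Gamma\succeq e^{-4L}I$, then for large $L$*

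$$\log|\mathcal S|\ge(1-C_1\zeta)ML+\tfrac12\log\det\Gamma,$$

*where $C_1$ depends only on $d$, $\delta_1$ and the bound on the density.*

*Proof.* Constants in this proof do not depend on $\zeta$ or $\rho$. Put $V_D(\beta)=\sum_{i\in D}v(x_i^T\beta)$.

*Step 1: $V_D$ is not concentrated.* We construct a set $\mathcal G$ with $P(D\in\mathcal G)\to1$ such that, for every function $g$ with real coefficients and every $\varepsilon\ge e^{-L}$,

$$P(D\in\mathcal G,\ \|V_D-g\|_r\le\varepsilon)\le(e^{CK}\varepsilon)^M(\det\Gamma)^{-1/2}. \tag{a.5}$$

Write the orthogonal projection of $v(x^T\cdot)$ on the span of $(\psi_a)_{a\in\mathcal A}$ as $\sum_{a\in\mathcal A}F_a(z)\psi_a$. For $a\in\mathcal A$, the coefficient of $z^a$ in the vector $F$ is the $a$th unit vector.

We have $|v|\le3$ on the unit disc. Thus $\|v(x^T\cdot)\|_r\le3$ and $\|F(z)\|\le3e^{2L}$ for $z$ in the complex polydisc of radius $1/(4d\rho)$, and $\|\psi_a\|_r\le3$. Let $\bar F$ be the Taylor polynomial of $F$ of degree $K$. If $(4d^2\rho)^\zeta\le e^{-6}$, Cauchy's estimates give $\|F-\bar F\|\le e^{-3L}$ on $[-1,1]^d$.

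For any unit vector $u\in\mathbb R^M$, the polynomial $u^T\bar F$ has a nonconstant coefficient of modulus at least $M^{-1/2}$, and $M\le(K+1)^d$. By (F1) and the bounded density, there is a coordinate $j$ with

$$P\{|u^T\partial_j\bar F(z)|\ge e^{-CK}\}\ge1/2. \tag{a.6}$$

Examine the first $4M$ covariate vectors in turn. At each step choose $u$ orthogonal to the vectors accepted so far, take the corresponding $j$, and accept $\partial_j\bar F(z_i)$ if the event in (a.6) occurs. By Hoeffding's inequality, $M$ vectors are accepted with probability at least $1-e^{-M/2}$. In that case, for some $M$-subset $\mathcal I\subset\{1,\ldots,4M\}$ and coordinates $(j_i)$,

$$\big|\det\{\partial_{j_i}\bar F(z_i)\}_{i\in\mathcal I}\big|\ge e^{-CKM}. \tag{a.7}$$

Let $\mathcal G$ be the union of the events (a.7) over the at most $(16d)^M$ choices.

Fix one choice and condition on the covariates outside $\mathcal I$. If $\|V_D-g\|_r\le\varepsilon$, then $\sum_{i\in\mathcal I}\bar F(z_i)$ lies in a fixed translate of the ellipsoid $\{u:u^T\Gamma u\le4\varepsilon^2\}$. Its volume is at most $(4\varepsilon)^M(\det\Gamma)^{-1/2}$. Regard the sum as a polynomial map of the $M$ selected coordinates, with the others fixed. By the area formula and (F3), the points that satisfy (a.7) and map into the ellipsoid have measure at most $K^Me^{CKM}$ times this volume. The joint density is at most $C^M$. Integrating over the other coordinates and summing over the choices proves (a.5).

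*Step 2: close scores imply close functions $V_D$.* For two datasets $D_1,D_2$ of size $n$, let $f$ be the difference of their scores for $\alpha$, so that $\partial_\alpha f=V_{D_2}-V_{D_1}$. Put $h=2L^{-5/4}$ and $\delta_2=\delta_1^2/8$. Suppose that a fraction at least $\delta_2$ of $W$ lies within $rh$ of $\{|f|\le Ce^{-L}\}$. We claim that

$$\|V_{D_1}-V_{D_2}\|_r\le e^{CK-L}. \tag{a.8}$$

Write $f(\beta_*+ru)=\sum_b\phi_bu^b$, and let $P$ be its truncation at degree $K$. For $b\ne0$, Cauchy's estimates give $|\phi_b|\le6n(2pr)^{|b|}$. For small $\rho$, therefore, $\sum_{|b|>K}|b|2^{|b|}|\phi_b|\le e^{-L}$. So a fraction at least $\delta_2$ of $[-1,1]^p$ lies within $h$ of $E=\{|P|\le C'e^{-L}\}$.

Each such point lies in $E$ or within $h$ of $\{P^2=C'^2e^{-2L}\}$. If $P$ is nonconstant, points of the second kind have volume $O(Kh)=o(1)$ by (F2). If $P$ is constant, $E$ is the whole space. In both cases $E$ fills a fraction at least $\delta_2/2$ of the cube, and (F1) gives $\sum_{|b|\le K}|\phi_b|\le e^{CK-L}$. This is a Remez inequality for discrete sets in the spirit of Yomdin (2011). Since $\|\partial_\alpha f\|_r\le r^{-1}\sum_b|b||\phi_b|$, we obtain (a.8).

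*Step 3: counting states.* Let $A$ be the event that (a.4) holds and $D\in\mathcal G$, so that $P(A)\ge\delta_1/2$. Draw a state from the law of $S(D)$. Given the state, draw $D_1$ and $D_2$ independently from the conditional law of $D$. Draw $(\bar\beta,D')$ independently of these. By Jensen's inequality, $A$ holds for both $D_1$ and $D_2$ with probability at least $P(A)^2\ge2\delta_2$. Hence, with probability at least $\delta_2$, the pair $(D_1,D_2)$ is such that this happens with conditional probability at least $\delta_2$.

When it happens, the two datasets give the same output $\tilde\beta$, which lies within $rh$ of $\bar\beta$. The Hessians are $O(N)$ near $W$, so the scores of $D_1\cup D'$ and $D_2\cup D'$ at $\tilde\beta$ are both $O(e^{-L})$. Subtraction cancels $D'$ and gives $|f(\tilde\beta)|\le Ce^{-L}$. Every such pair therefore satisfies (a.8) and has $D_2\in\mathcal G$.

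Given $D_1$ with $S(D_1)=s$, the law of $D_2$ is at most $1/P(S=s)$ times the law of $D$. Apply (a.5) with $g=V_{D_1}$ and average over $s$. This gives

$$\delta_2\le|\mathcal S|\,e^{(CK-L)M}(\det\Gamma)^{-1/2},$$

which proves the proposition. ∎

### A.4. Proof of Theorem 4.2

Take $r=n^{-1/2}$. Draw $\bar\beta$ uniformly from $W$ and generate the stream with $\beta_0=\bar\beta$. Let $D$ be its first $n$ observations and $D'$ the rest. The MLE is $\sqrt N$-consistent uniformly on $\Theta$, and $N^{-1/2}\le rL^{-3/2}$. Thus (a.4) has probability at least $\delta/2$. Fix a seed for which this remains true.

Now generate $D$ under $\beta_*$ instead, so that it is independent of $(\bar\beta,D')$. Under $\beta_*$, the likelihood ratio of $D$ has second moment

$$\big[\mathbb E\exp\{\kappa(2x^T\bar\beta-x^T\beta_*)-2\kappa(x^T\bar\beta)+\kappa(x^T\beta_*)\}\big]^n\le e^{6pnr^2}=e^{6p}$$

for each $\bar\beta\in W$. By the Cauchy–Schwarz inequality, (a.4) still has probability at least $\delta_1=\delta^2e^{-6p}/4$. It remains to choose $\mathcal A$ in Proposition A.2.

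In the Poisson model take $\beta_*=0$ and $\mathcal A=\{a:0<\langle a\rangle\le L\}$. The functions $\psi_a=e^\alpha\gamma^a/a!$ are orthogonal, and $\|\psi_a\|_r\ge(r/L)^{|a|}=e^{-\langle a\rangle}$.

In the logistic model take $\beta_*=(0,\rho,0,\ldots,0)^T$ and $m_0=\lceil8L/\log L\rceil$. Let $\mathcal A=\{(m_0+a_1,a'):\langle a\rangle\le L\}$. Functions with different $a'$ are orthogonal. For a fixed $a'$ we use the following estimate.

**Lemma A.3.** *Uniformly over $a=(m,a')$ with $\langle a\rangle\le L$ and over real $\theta_0,\ldots,\theta_m$,*

$$\Big\|\sum_{l=0}^m\theta_l\psi_{(m_0+l,a')}\Big\|_r\ge e^{-\langle a\rangle-o(L)}\max_l|\theta_l|.$$

*Proof.* Constants may now depend on $\rho$. Put $k=|a'|$, $e_l=m_0+l+k+2$ and $\gamma=(\gamma_1,\gamma')$. The partial fraction expansion $v(\alpha)=-\sum_{j\text{ odd}}(\mathrm i\pi j-\alpha)^{-2}$ shows that the function in the lemma equals

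$$-\frac{k!}{a'!}(\gamma')^{a'}\gamma_1^{-k-2}\,\Phi,\qquad\Phi=\sum_{j\text{ odd}}g(s_j),\quad s_j=\frac{\mathrm i\pi j-\alpha}{\gamma_1},\quad g(s)=\sum_{l=0}^m\tilde\theta_ls^{-e_l}.$$

Here $\tilde\theta_l=\theta_l(e_l-1)!/\{(m_0+l)!\,k!\}$, so $|\tilde\theta_l|\ge|\theta_l|$. Normalize so that $\max_l|\tilde\theta_l|=1$.

Change variables to $u=1/\gamma_1$ and $t=\alpha/\gamma_1$, so that $s_j=\mathrm i\pi ju-t$. The bidisc $\Delta=\{|u-1/\rho|\le r,\ |t|\le r\}$ maps into $\{|\alpha|\le r/2,\ |\gamma_1-\rho|\le r/2\}$. On the latter set $|\gamma_1|\le1$, and any function of $(\alpha,\gamma_1)$ is bounded by $4/3$ times its norm. The norm in the lemma is therefore at least $\frac34r^k\sup_\Delta|\Phi|$. Since $r^k=e^{-kw_2}$, it suffices to prove

$$\sup_\Delta|\Phi|\ge e^{-mw_1-o(L)}. \tag{a.9}$$

On $\Delta$ we have $|s_j|\ge2|j|$, so the terms with $|j|>\sqrt L$ sum to at most $L^{-m_0/2}\le e^{-4L}$ in modulus. As $mw_1\le L$, we may replace $\Phi$ by the sum $\Phi_0$ of the other terms. Let their number be $q+1$, so that $q\le\sqrt L$.

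We isolate one term by differentiation, a standard device for ridge functions (Diaconis and Shahshahani, 1984). With $j$ and $j'$ among the retained indices,

$$\prod_{j'\ne j}(\partial_u+\mathrm i\pi j'\partial_t)\,\Phi_0=g^{(q)}(s_j)\prod_{j'\ne j}\mathrm i\pi(j-j').$$

Cauchy's estimates at $u=1/\rho$, $|t|=r/2$ then give

$$|g^{(q)}(s)|\le(CL/r)^q\sup_\Delta|\Phi_0|=e^{o(L)}\sup_\Delta|\Phi_0|\qquad\text{for }|s-\mathrm i\pi j/\rho|=r/2, \tag{a.10}$$

because $\log n=L^{o(1)}$. We use these circles for $j=1,3,\ldots,2J-1$, where now $J=\lceil\log n\rceil\le\sqrt L/2$.

Write $g^{(q)}(s)=s^{-e_m-q}P(s)$. The polynomial $P(s)=A\prod_\xi(s-\xi)$ has degree at most $m$ and a coefficient of modulus at least 1. Hence $|A|\prod_\xi\max(1,|\xi|)\ge2^{-m}$. The mean of $\log|s-\xi|$ over circle $j$ is $\log\max(r/2,|\xi-\mathrm i\pi j/\rho|)$. We claim that its average over the $J$ circles is at least $\log\max(1,|\xi|)-C$.

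If $|\xi|>4\pi J/\rho$, every centre is at distance at least $|\xi|/2$ from $\xi$, and the claim holds. Otherwise order the centres by their distance from $\xi$. They are collinear with spacing $2\pi/\rho$, so the $(i+1)$th is at distance at least $i$. The average is then at least

$$J^{-1}\log\{(r/2)(J-1)!\}\ge\log J-C,$$

because $J\ge\log(1/r)$. The claim holds in this case too.

Summing over the roots gives $|P(s)|\ge C^{-m}$ at some point of some circle. There $|s|\le2\pi J/\rho$, so

$$\log|g^{(q)}(s)|\ge-(m+m_0+k+2+q)(w_1+C)=-mw_1-o(L).$$

The last step uses $m\le L/w_1$, $k\le L/w_2$, $w_1=o(w_2)$ and $w_1=o(\log L)$. Together with (a.10), this proves (a.9). ∎

The square root of a Gram determinant is the product of the distances from each function to the span of its predecessors. In both models we thus have

$$\tfrac12\log\det\Gamma\ge-\sum_{\langle a\rangle\le L}\langle a\rangle-o(ML),\qquad\Gamma\succeq e^{-2L-o(L)}I.$$

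All degrees in $\mathcal A$ are $o(L)$, and $M\to\infty$ with $M=o(L^d)$. Proposition A.2 and (a.1) give

$$\log|\mathcal S_n|\ge\{1-(d+1)C_1\zeta-o(1)\}H(L,n).$$

Since $\zeta$ is arbitrary, the theorem follows. ∎

### A.5. Proofs of Theorems 4.3 and 4.4

For Theorem 4.3, the lower bound is Theorem 4.2 with $n=\lfloor L^d\rfloor$. For the upper bound, Algorithm 1 uses memory at most $\{1+o(1)\}H^*$ up to time $\exp(L^{3/4})$. Afterwards, by Theorem 4.1(c), it uses at most $C\{L^{1+(d+1)/4}+\log N\}=o(H^*)$. ∎

For Theorem 4.4, take $\beta_*=0$ and $r=\rho$, and draw the true parameter $\bar\beta$ uniformly from $W$. There is a constant $\tau>0$ with $P(y=0\mid z)\ge\tau$ throughout $W$. Each observation can therefore be generated as a mixture: with probability $\tau$ it is *marked* and equals $(0,z)$, with $z$ drawn from the covariate distribution.

With probability tending to 1, at least $n$ observations are marked. Condition on this event, which is independent of $\bar\beta$, and move the first $n$ marked observations to the front. Neither the MLE nor the output changes. The initial segment $D$ now has *i.i.d.* covariates and is independent of $(\bar\beta,D')$. After fixing a seed, Proposition A.2 applies with $\delta_1=\delta/2$. The functions $\psi_a$ are orthogonal.

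In the logistic model, the partial fraction expansion gives $|v^{(k)}(0)|\ge k!\,\pi^{-k-2}$ for even $k$. Using the constant or the linear term of $v^{(|a|)}$, according to parity, we get $\|\psi_a\|_r\ge(\rho/\pi)^{|a|+3}$. Choose $\zeta\le1/(2C_1)$ and $\mathcal A=\{a:1\le|a|\le c_1L\}$, with $c_1\le\zeta$ so small that $\|\psi_a\|_r\ge e^{-L/4}$ and $4M\le n$. Then $\log|\mathcal S_n|\ge ML/4\ge c_0L^{d+1}$.

In the Poisson model, $\|\psi_a\|_r\ge(\rho/L)^{|a|}$ for $|a|\le L$. Take $\mathcal A=\{a:1\le|a|\le L/\log(L/\rho)\}$, count as in (a.1) with both weights equal to $\log(L/\rho)$, and let $\zeta\to0$. This gives

$$\log|\mathcal S_n|\ge\{1-o(1)\}\frac{L^{d+1}}{(d+1)!\,(\log L)^d}=\{(1+d/2)^d-o(1)\}H^*(L).\qquad∎$$
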